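# One-Pass Subset Selection of Optimal Size for General Losses and Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in $\mathbb R^d$, subset selection asks for a few of them whose span fits the data almost as well as the best $k$-dimensional subspace. For squared distances, Deshpande and Pratap obtain a $(1+\epsilon)$ approximation from $O(k\log k/\epsilon)$ points in two passes. With outliers they need an assumption on the data, and for $p$-th powers of distances with $p>2$ they use $k+1$ passes.

We show that **one pass** and **$O_p(k/\epsilon)$ points** suffice for every monotone loss that grows no faster than $t^p$. This remains true with any number $z$ of arbitrary outliers, if $\lceil(1+\epsilon)z\rceil$ points may be discarded. The subset size is optimal up to a constant for every fixed $p$. The algorithm runs in polynomial time and stores $k/\epsilon$ vectors, up to a factor polylogarithmic in $n$ and the numerical range of the input. In particular, its memory is independent of $z$ and avoids the factor $k^{p/2}$ that strong coresets require. For $\ell_p$ error with $p\le2$, a second algorithm handles unrestricted real inputs with $O(\frac k\epsilon\log\frac k\epsilon+\log n)$ stored vectors.

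## 1 Introduction

Fitting a low-dimensional subspace to a large point set is a basic task in numerical linear algebra. Let $\mathcal X=\{x_1,\dots,x_n\}\subset\mathbb R^d$, and let $d(x,S)$ be the distance from $x$ to the linear span of $S$. For a loss function $g$ and an integer $z\ge0$, define

$$\mathrm{err}_{g,z}(S)=\text{the sum of the values } g(d(x_i,S))\text{, omitting the } z \text{ largest.}$$

We abbreviate $\mathrm{err}_{g,0}$ to $\mathrm{err}_g$, and write $\mathrm{OPT}$ for the minimum of $\mathrm{err}_{g,z}(V)$ over $k$-dimensional subspaces $V$. The choice $g(t)=t^p$ gives $\ell_p$ subspace approximation with $z$ outliers. Subset selection seeks a small $S\subseteq\mathcal X$ whose error is close to $\mathrm{OPT}$, so that the fitted subspace is described by actual data points.

Adaptive sampling finds such subsets, but it reads the data once per round. Deshpande and Pratap [9] compute a *pivot* subset first, and then simulate all later rounds by a Markov chain in one further pass. Their main theorem treats $g(t)=t^2$ and $z=0$. It uses two passes to return $O(k\log k/\epsilon)$ points with $\mathbb E\,\mathrm{err}_g(S)\le(1+\epsilon)\mathrm{OPT}$.

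### 1.1 Our results

For $p\ge1$, a *loss of order $p$* is a nondecreasing function $g$ with $g(0)=0$, $g(t)>0$ for $t>0$, and $g(ct)\le c^pg(t)$ for all $c\ge1$. Examples are $t^a$ for $0<a\le p$, and the Huber, Tukey and Cauchy losses, which have order 2. Convexity is not needed. Throughout, $0<\epsilon\le1/2$.

- **All losses, with outliers (Theorem 10).** For every loss of order $p$ and every $z$, one pass selects $O(pk/\epsilon+p^2k)$ points such that, with probability at least $0.9$,
$$\mathrm{err}_{g,\lceil(1+\epsilon)z\rceil}(S)\le(1+\epsilon)\,\mathrm{OPT}.\tag{1}$$
For $z=0$ the bound also holds in expectation. For integer points of norm at most $R$, the expected memory is $O_p(\frac k\epsilon\log^{p/2+4}(nR))$ vectors. Real points are allowed too, given a crude lower bound on $\mathrm{OPT}$.
- **Optimal size (Proposition 11).** The loss $t^p$ requires $\Omega(pk/\epsilon)$ points even offline. For $\epsilon\le1/p$, our size is therefore tight in $k$, $\epsilon$ and $p$ together.
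- **Unrestricted real inputs (Theorem 13).** For $g(t)=t^p$ with $0<p\le2$, guarantee (1) holds with one pass, $O(k/\epsilon)$ selected points and $O(\frac k\epsilon\log\frac k\epsilon+\log n)$ stored vectors. No bound on precision or conditioning is needed.

As in the theorems of [9], error is measured against the whole span of $S$. We do not claim that this span contains a nearly optimal subspace of dimension exactly $k$.

The difficulty is that the pivot is known only when the stream has ended. We give each point, on arrival, an upper bound on its distance to the *future* pivot. The total loss of these bounds is within a polylogarithmic factor of the target. A small stored sample then lets us draw every later round exactly. One such round, followed by a concave maximization, gives a constant-factor pivot with only $O(k)$ points, which keeps logarithms out of the output size.

## 2 Previous work

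### 2.1 Subset selection

Deshpande and Vempala [13] obtained relative error by adaptive sampling for $p=2$, and Deshpande and Varadarajan [12] did so for general $p$. Guruswami and Sinop [17] showed that about $k/\epsilon$ points are necessary and sufficient offline for $p=2$. Woodruff and Yasuda [24] bound the size of subsets whose span contains a nearly optimal $k$-dimensional subspace for other $p$. For general M-estimators, the offline algorithms of [4, 20] give subspaces whose dimension depends on $n$.

### 2.2 Frequent directions, sketching and coresets

For squared error without outliers, one pass was already known to suffice. Cohen, Musco and Musco [6] select $O(k\log k+k/\epsilon)$ points by combining ridge leverage scores with Frequent Directions [16]. For general $p$, the one-pass method of [19] returns noisy copies of points, and that of [11] has additive error.

One-pass relative error with true input points follows from the online strong coresets of Woodruff and Yasuda [23, 25]. These have size $\tilde O(k\epsilon^{-4/p})$ for $p<2$ and $\tilde O(k^{p/2}\epsilon^{-p})$ for $p>2$, hiding logarithms of $n$ and of a condition number. Lin, Mirrokni and Woodruff [18] have since sharpened the strong coreset bounds. A strong coreset preserves the cost of every $k$-dimensional subspace, which is more than we ask, and for $p>2$ it needs $\tilde\Omega(k^{p/2})$ points (see [25]). Esfandiari et al. [14] store a number of points nearly linear in $k$, but their approximation factor grows with $k$.

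### 2.3 Robust subspace approximation

The outlier theorems of [9, 10] assume that the inliers carry a constant fraction of the total error of the optimal subspace. A single distant outlier can violate this assumption. Without it, Bhaskara and Kumar [1] give an offline algorithm for squared error that selects $O(k\epsilon^{-6}(\log(n/z)+1/\delta))$ points and discards $(1+\delta)z$. They also give hardness evidence that slack is needed in both the dimension and the number of outliers.

Several of our tools have earlier sources. Sampling against a pivot is the idea of [9]. Our greedy filter and its determinant analysis follow [7, 14, 22], and [14] also passes from $\ell_p$ to $\ell_\infty$ by random rescaling. Leave-one-out arguments for random samples appear in [1, 2, 5, 15]. Our concave program is a regularized form of D-optimal design. The sampler in Section 5 is a variant of the one in [6].

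## 3 Background

**Model.** Points arrive one at a time in a fixed, arbitrary order. We count real arithmetic operations and evaluations of $g$, and measure memory in vectors of $\mathbb R^d$. In Section 4 the algorithm knows $n$, a bound $R\ge\max_i\|x_i\|$, and a number $0<t_0\le R/2$ satisfying one of these conditions:

- **(a)** the points have integer coordinates, $R\ge1$ and $t_0=1/(4R)$;
- **(b)** the points are real and $n\,g(t_0)\le\mathrm{OPT}$.

We put $L=\log_2(nR/t_0)$.

**Truncated losses.** For $\Lambda>0$ let $f_\Lambda=\min(g/\Lambda,\,1/z)$, with $1/0=\infty$. This is again a loss of order $p$. Counting inliers and outliers separately gives

$$\mathrm{err}_{f_\Lambda}(V)\le2\qquad\text{whenever }\Lambda\ge\mathrm{err}_{g,z}(V).\tag{2}$$

**Regularized norms.** For $C=\sum_y w_y\,yy^\top$ with $w_y\ge0$, define

$$|x|_C^2=x^\top(I+C)^{-1}x,\qquad D(C)=\mathrm{tr}\big(C(I+C)^{-1}\big).$$

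The norm $|x|_C$ does not increase as $C$ grows, and it is at least the distance from $x$ to the range of $C$. Adding a rank-one term to $C$ raises $D(C)$ by at most 1. If $\dim V\le r$ and $\sigma=\sum_y w_y\,d(y,V)^2$, then the eigenvalues of $C$ after the $r$ largest sum to at most $\sigma$. Hence

$$D(C)\le r+\sigma,\qquad \ln\det(I+C)\le r\ln(1+\mathrm{tr}\,C)+\sigma.\tag{3}$$

**Proposition 1 (Cohen, Nelson and Woodruff [8]).** *Suppose $\sum_i a_ia_i^\top\preceq I$ and $\sum_i\|a_i\|^2\le m$, where $m\ge1$. For $0<\eta<1/2$, a deterministic polynomial-time algorithm finds weights $c_i\ge0$, of which $O(m/\eta^2)$ are nonzero, such that $\|\sum_i(c_i-1)a_ia_i^\top\|\le\eta$.*

Apply this with $\eta=1/4$ to the vectors $\sqrt{w_y}(I+C)^{-1/2}y$. The reweighted matrix $C'$ satisfies $I+C'\succeq\frac34(I+C)$. So its support, which we call $\mathrm{Prune}(C)$, has $O(1+D(C))$ vectors and satisfies

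$$d(x,\mathrm{Prune}(C))\le2|x|_C\qquad\text{for all }x\in\mathbb R^d.\tag{4}$$

The next lemma is a standard determinant bound (compare [3]).

**Lemma 2.** *Under (a), let $V$ have dimension at most $s$, where $s\ge1$. The input points within distance $t_0$ of $V$ span fewer than $2s$ dimensions.*

*Proof.* Suppose $2s$ of them are independent. Their Gram determinant is a positive integer. The $s$ largest eigenvalues of the Gram matrix sum to at most $2sR^2$, and the others sum to at most $2st_0^2$. By the AM–GM inequality the determinant is at most $(4R^2t_0^2)^s<1$, a contradiction. ∎

**Sampling at given rates.** To sample items at rates $\nu_a$, give each item an independent exponential clock $e_a$ of mean 1, and take $T=\{a:e_a\le\nu_a\}$. Then $\mathbb E|T|\le\sum_a\nu_a$, and $T$ is empty with probability $\exp(-\sum_a\nu_a)$.

**Lemma 3.** *For every nonnegative function $h$,*
$$\mathbb E\sum_{a\notin T}\nu_a\,h(a,T)\le\mathbb E\sum_{a\in T}h(a,T\setminus a).$$

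*Proof.* For each $a$, condition on $T\setminus a$ and use $\nu_ae^{-\nu_a}\le1-e^{-\nu_a}$. ∎

Such a sample can be *deferred*. Suppose only a cap $\bar\nu_a$ is known when $a$ arrives. We store $a$ and its clock if $e_a\le\bar\nu_a$. Later we can produce an exact sample at any rates $\nu_a\le\bar\nu_a$ chosen independently of these clocks.

## 4 Subspace approximation in one pass by deferred sampling

Algorithm 1 runs independent trials in parallel, for a range of guesses $\Lambda$ of the optimum. We assume $k/\epsilon\le n$, since otherwise all points can be returned. Let $c,c',c''$ be sufficiently large absolute constants, chosen in this order, and set

$$r=2k,\qquad t_j=2^jt_0,\qquad J=\lceil\log_2(R/t_0)\rceil,$$
$$q=\lceil\log_2(2c\cdot40^p)\rceil,\qquad H=\lceil c''pL\rceil,\qquad K=200pr/\epsilon.$$

The guesses are $2^sg(t_0)$ for integers $0\le s\le\lceil pL\rceil$. Under (a) we add the guess $g(R^{-d})$.

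> **Algorithm 1: One-pass subset selection**
>
> Run $H$ independent trials for each guess $\Lambda$. Within a trial, put $f=f_\Lambda$ and $\nu_0=rf(t_0)$. For $1\le j\le J$, put $\nu_j=r(f(t_j)-f(t_{j-1}))$ and $y_{ij}=x_i/(2t_j)$. Start with $B=\emptyset$ and $C=0$.
>
> *In each trial, when $x_i$ arrives:*
>
> 1. **Filter.** For $j=0,\dots,J$ in turn, sample the item $(i,j)$ at rate $\nu_j$. The item is *useful* if $j=0$ and $x_i\notin\operatorname{span}B$, or if $j\ge1$ and $|y_{ij}|_C>1$. *Accept* it if it is sampled and useful: add $x_i$ to $B$ if $j=0$, and add $y_{ij}y_{ij}^\top$ to $C$ otherwise.
> 2. **Store.** Set $\rho_i=0$ if $x_i\in\operatorname{span}B$, and $\rho_i=|x_i|_C$ otherwise. Abort the trial if more than $crL$ items have been accepted or if $\sum_{i'\le i}f(\rho_{i'}/4)>cL$. Otherwise set $u_i=2\sqrt L\rho_i$, and defer each sample of Steps 4–7 using its own clocks. The caps are the rates stated there, with $u_i$ in place of the distance.
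>
> *In each surviving trial, after the pass:*
>
> 3. **First pivot.** Let $S_1$ consist of $B$ and the input points behind $\mathrm{Prune}(C/L)$. Let $\Pi$ be the orthogonal projection onto $S_1^\perp$, and put $v_{ij}=\Pi y_{ij}$.
> 4. **Second pivot.** Sample a set $Y$ of items $(i,j)$ with $j\ge1$, at rates $\nu_j\cdot\mathbf 1[2t_j<d(x_i,S_1)]$. For weights $w\ge0$ on $Y$, define
> $$C_w=\sum_{a\in Y}w_av_av_a^\top,\qquad\Phi(w)=\ln\det(I+C_w)-\|w\|_1.$$
> Find $\hat w$ that maximizes $\Phi$ subject to $\|w\|_1\le cr$, up to additive error 1. Let $S_2$ consist of $S_1$ and the input points behind $\mathrm{Prune}(C_{\hat w})$.
> 5. **Refine.** Start from $S=S_2$. For $l=q-1,\dots,0$, add to $S$ a sample of points at rates $pr2^{-l}f(d(x_i,S))$. Call the result $S_3$.
> 6. **Test.** Draw $H$ samples at rates $f(d(x_i,S_3))/120$. The trial *passes* if at least half of them are empty and $|S_3|\le c'p^2r$.
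>
> *Output:*
>
> 7. Take a passing trial with the smallest $\Lambda$, or return $\emptyset$ if there is none. Sample $T$ at rates $Kf(d(x_i,S_3))$. Return $S_3\cup T$ if $|T|\le240K$, and $S_3$ otherwise.
>
> Alongside the trials, greedily collect up to $2k$ linearly independent points. If the stream yields fewer than $2k$, return those instead.

### 4.1 Expected error after a round of adaptive sampling

In this subsection $V$ is any subspace and $r$ is any upper bound on its dimension. We identify a set of indices with the corresponding points. Define

$$\gamma(x,S)=\max\Big(0,\,1-\frac{d(x,V)}{d(x,S)}\Big),\qquad \Xi_f(S)=\sum_{i=1}^n f(d(x_i,S))\,\gamma(x_i,S),$$

where $\gamma(x,S)=0$ if $d(x,S)=0$. Enlarging $S$ cannot increase $\gamma(x,S)$. The quantity $\Xi_f$ counts only the points on which $S$ does worse than $V$. Thus a gain on an outlier cannot hide a loss on an inlier.

**Lemma 4.** *Every $T\subseteq[n]$ satisfies $\sum_{i\in T}\gamma(x_i,T\setminus i)\le r$.*

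*Proof.* Delete the indices whose terms vanish. This cannot decrease the other terms, and it leaves linearly independent points. Let $(b_i)$ be their dual basis within their span. Then $\|b_i\|=1/d(x_i,T\setminus i)$, and $P_T=\sum_i x_ib_i^\top$ is the orthogonal projection onto that span. If $P_V$ is the orthogonal projection onto $V$, then

$$|T|-r\le\mathrm{tr}\big((I-P_V)P_T\big)=\sum_{i\in T}\langle b_i,(I-P_V)x_i\rangle\le\sum_{i\in T}\frac{d(x_i,V)}{d(x_i,T\setminus i)}.$$

Rearranging gives the claim. ∎

**Lemma 5.** *Fix a loss $f$, a set $S$ and a number $\kappa>0$. If $T$ is sampled at rates $\kappa f(d(x_i,S))$, then $\mathbb E\,\Xi_f(S\cup T)\le r/\kappa$.*

*Proof.* The terms of $\Xi_f(S\cup T)$ with $i\in T$ vanish. Each other term is at most $f(d(x_i,S))\gamma(x_i,T)$. Apply Lemma 3 with $h(i,T)=\gamma(x_i,T)$, and then Lemma 4. ∎

The next lemma turns a bound on $\Xi$ into a bound on the error.

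**Lemma 6.** *For every set $S$, the following hold.*

1. *If $f$ has order $p$, then $\mathrm{err}_f(S)\le\mathrm{err}_f(V)+p\,\Xi_f(S)$.*
2. *If $g$ has order $p$ and $p\,\Xi_{f_\Lambda}(S)\le\eta$, then $\mathrm{err}_{g,\lceil(1+\eta)z\rceil}(S)\le\mathrm{err}_{g,z}(V)+\eta\Lambda$.*

*Proof.* For $0\le\delta<h$ we have $f(\delta)\ge(\delta/h)^pf(h)$, so $f(h)-f(\delta)\le p\,f(h)(1-\delta/h)$. Sum this over the points with $d(x_i,V)<d(x_i,S)$ to get the first part.

For $z=0$, the second part is the first applied to $g/\Lambda$. Otherwise let $z'=\lceil(1+\eta)z\rceil$. We may assume that $z'<n$ and that the $z'$-th largest value $\theta$ among the $g(d(x_i,S))$ is positive. The loss $g_\theta=\min(g,\theta)$ has order $p$ and satisfies $g_\theta\le(\Lambda+z\theta)f_\Lambda$. By the first part,

$$\mathrm{err}_{g,z'}(S)+z'\theta=\mathrm{err}_{g_\theta}(S)\le\mathrm{err}_{g,z}(V)+z\theta+\eta(\Lambda+z\theta).$$

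The claim follows because $z'\ge(1+\eta)z$. ∎

### 4.2 A constant-factor pivot in one pass

We first fix the subspace $V$ used for comparison. Let $V^*$ attain $\mathrm{OPT}$. If $\mathrm{OPT}\ge g(t_0)$, which always holds under (b), take $V=V^*$. Otherwise all inliers lie within distance $t_0$ of $V^*$. We then take $V$ to be their span, which has dimension less than $2k$ by Lemma 2. In both cases $\dim V\le r$, and $\mathrm{opt}:=\mathrm{err}_{g,z}(V)$ satisfies

$$\mathrm{opt}\le\mathrm{OPT},\qquad \mathrm{opt}\in\{0\}\cup[\,g(t_0),\,n\,g(R)\,].\tag{5}$$

Call a guess *valid* if $\Lambda\ge\mathrm{opt}$. Call an item $(i,j)$ *far* if $d(x_i,V)\ge t_j$, and *near* otherwise. A near item with $j\ge1$ has $d(y_{ij},V)<1/2$.

The rates telescope: $\nu_0+\dots+\nu_j=rf(t_j)$. For a valid guess, (2) therefore shows that

$$\text{the far items have total rate at most }r\cdot\mathrm{err}_f(V)\le2r.\tag{6}$$

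Also, for $0\le s\le R$,

$$rf(s/2)\le\nu_0+\sum_{j\ge1:\;t_j<s}\nu_j.\tag{7}$$

Indeed, the right side equals $rf(t_j)$ for an index $j$ with $t_{j+1}\ge s$.

In Lemmas 7 and 8 we analyze a trial with the abort rule switched off. Let $N$ be the number of accepted items, and $n_+$ the number of indices with $\rho_i>0$.

**Lemma 7.** *Every trial satisfies $d(x_i,S_1)\le u_i$ for all $i$. For a valid guess, each of*

$$\frac N{rL},\qquad\frac1L\sum_if(\rho_i/4),\qquad\frac{|S_1|}r,\qquad\frac{\nu_0n_+}r$$

*has expectation bounded by an absolute constant that does not depend on $c$.*

*Proof.* If $\rho_i=0$, then $x_i\in\operatorname{span}S_1$. Otherwise, use (4), the inequality $I+C/L\succeq(I+C)/L$, and the fact that $C$ only grows. Together they give $d(x_i,S_1)\le2\sqrt L\,\rho_i$.

Now suppose the guess is valid. Let $F$ be the number of far items sampled by the filter, so that $\mathbb EF\le2r$ by (6). Under (a), Lemma 2 gives $|B|\le2r+F$. Under (b), $\mathbb E|B|\le n\nu_0\le rn\,g(t_0)/\Lambda\le r$. In both cases $\mathbb E|B|\le4r$.

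Let $N'$ count the accepted near items with $j\ge1$, and let $C'$ be their contribution to $C$. Just before such a vector $y$ is accepted, $|y|_{C'}\ge|y|_C>1$. So each of them at least doubles $\det(I+C')$. By (3),

$$N'\ln2\le r\ln\big(1+nJ(R/t_0)^2\big)+N'/4.$$

Thus $N'=O(rL)$, and $\mathbb EN\le\mathbb E(|B|+F+N')=O(rL)$. By (3) again,

$$D(C/L)\le F+r+N'/(4L).$$

Hence $\mathbb E|S_1|=O(r)$.

Finally, suppose $\rho_i>0$. Consider the item $(i,0)$ and the items $(i,j)$ with $j\ge1$ and $t_j<\rho_i/2$. These still satisfy the usefulness condition after $x_i$ has been processed, so they were useful at their turns. None of them was sampled, because an accepted item ceases to be useful. By (7), their total rate is at least $rf(\rho_i/4)$.

Whether an item is useful at its turn depends only on earlier items. Apply Lemma 3 with $h$ the indicator of this event. It gives $r\,\mathbb E\sum_if(\rho_i/4)\le\mathbb EN$. Restricting $h$ to the items with $j=0$ gives $\nu_0\,\mathbb En_+\le\mathbb E|B|$. ∎

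Every later set contains $S_1$. So the caps in Step 2 dominate the actual rates, and **all deferred samples are exact**, even when the guess is not valid.

The pivot $S_1$ is small, but we have bounded its error only up to a polylogarithmic factor. Step 4 removes this factor.

**Lemma 8.** *Fix a valid guess and any outcome of the filter. With probability at least $1-12/c$,*

$$|S_2\setminus S_1|=O(cr)\qquad\text{and}\qquad\mathrm{err}_f(S_2)\le40^p\,(c+\nu_0n_+/r).$$

*Proof.* Call an item $a=(i,j)$ with $j\ge1$ *live* if $\|v_a\|>1$, that is, if $2t_j<d(x_i,S_1)$. Step 4 samples exactly the live items at rates $\nu_j$. Near items satisfy $d(v_a,\Pi V)<1/2$.

Let $\Phi^*(Y)$ be the maximum of $\Phi$ over all $w\ge0$ supported on $Y$, with no bound on $\|w\|_1$. It is attained at some $w^*$, since $\Phi(w)\to-\infty$ as $\|w\|_1\to\infty$. Write $C^*=C_{w^*}$.

*The optimal weights are small.* If $w^*_a>0$, stationarity gives $|v_a|_{C^*}=1$. Hence $w^*_a=w^*_a|v_a|^2_{C^*}<1$. Let $C'$ be the part of $C^*$ due to near items, and let $\omega$ be their total weight. By (3),

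$$\omega=\mathrm{tr}\big((I+C^*)^{-1}C'\big)\le D(C')\le r+\omega/4.$$

So $\|w^*\|_1$ is at most $4r/3$ plus the number of far items in $Y$. By (6), $\mathbb E\|w^*\|_1\le4r$.

*Few missing items matter.* Call a live item $a\notin Y$ *improving* if $\Phi^*(Y\cup a)\ge\Phi^*(Y)+1$. Let $\Gamma$ be the total rate of the improving items. For $a\in Y$, resetting $w^*_a$ to zero multiplies the determinant by $1-w^*_a$. Therefore

$$\Phi^*(Y\setminus a)\ge\Phi^*(Y)+\ln(1-w_a^*).$$

In particular, $\Phi^*(Y)\ge\Phi^*(Y\setminus a)+1$ forces $w^*_a>1/2$. Lemma 3 now gives $\mathbb E\Gamma\le2\,\mathbb E\|w^*\|_1\le8r$.

By Markov's inequality, with probability at least $1-12/c$ we have both $\|w^*\|_1\le cr$ and $\Gamma\le cr$. Assume this from now on. Then $\Phi(\hat w)\ge\Phi^*(Y)-1$. Write $\hat C=C_{\hat w}$.

*Size of $S_2$.* Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $\hat C$. From $\Phi(2\hat w)\le\Phi(\hat w)+1$ we get

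$$\tfrac12D(\hat C)\le\sum_s\ln\Big(1+\frac{\sigma_s}{1+\sigma_s}\Big)\le\|\hat w\|_1+1\le cr+1.$$

So pruning adds $O(cr)$ points.

*Error of $S_2$.* Any item with $|v_a|_{\hat C}>5$ is live. Adding weight 1 on it to $\hat w$ raises $\Phi$ by more than $\ln26-1>2$, to a value above $\Phi^*(Y)+1$. Such an item is therefore outside $Y$ and improving.

Put $\pi_i=|\Pi x_i|_{\hat C}\le R$. By (4), $d(x_i,S_2)\le2\pi_i$. We have just shown that every item $(i,j)$ with $j\ge1$ and $t_j<\pi_i/10$ is improving. So (7) gives

$$rf\big(d(x_i,S_2)/40\big)\le rf(\pi_i/20)\le\nu_0+\sum_{j:\,(i,j)\text{ improving}}\nu_j.$$

The left side vanishes when $\rho_i=0$. Summing over the other indices gives at most $\nu_0n_++\Gamma$. The inequality $f(t)\le40^pf(t/40)$ completes the proof. ∎

**Proposition 9.** *With probability at least $2/3$, a trial with a valid guess is not aborted and satisfies $|S_3|\le c'p^2r$ and $\mathrm{err}_f(S_3)\le30$.*

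*Proof.* Choose $c$ so large that, with probability at least $0.9$, the four quantities in Lemma 7 are at most $c$ and the conclusion of Lemma 8 holds. On this event the abort rule is never triggered, $|S_2|=O(r)$, and $\mathrm{err}_f(S_2)\le2c\cdot40^p\le2^q$. Condition on such an outcome.

By (2), Lemma 5 and the first part of Lemma 6, the expected error after round $l$ of Step 5 is at most $2+2^l$. The expected number of points sampled in round $l$ is therefore at most $pr2^{-l}(2+2^{l+1})\le4pr$.

So $\mathbb E\,\mathrm{err}_f(S_3)\le3$ and $\mathbb E|S_3\setminus S_2|\le4prq=O(p^2r)$. With probability at least $0.8$, neither quantity exceeds ten times its bound. Finally, $0.9\cdot0.8>2/3$. ∎

### 4.3 Subset selection of optimal size in one pass

**Theorem 10.** *Let $g$ be a loss of order $p$, let $z\ge0$, and assume (a) or (b). Algorithm 1 makes one pass and returns $S\subseteq\mathcal X$ with $|S|=O(pk/\epsilon+p^2k)$. With probability at least $0.9$,*

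$$\mathrm{err}_{g,\lceil(1+\epsilon)z\rceil}(S)\le(1+\epsilon)\,\mathrm{OPT}.$$

*If $z=0$, then also $\mathbb E\,\mathrm{err}_g(S)\le(1+\epsilon)\mathrm{OPT}$.*

*The pass takes $O_p(ndkL^3)$ operations, and its peak memory is $O_p(\frac k\epsilon L^{p/2+4})$ vectors in expectation. The work after the pass is polynomial in $d$, $L$ and the number of stored vectors.*

*Proof.* Steps 6 and 7 enforce the bound on $|S|$. If $\mathcal X$ has rank less than $2k$, the output has zero error. Assume from now on that the rank is at least $2k$.

*Choice of the trial.* If $\mathrm{opt}>0$, then by (5) and $n\,g(R)\le2^{pL}g(t_0)$, some guess $\Lambda^*$ lies in $[\mathrm{opt},2\,\mathrm{opt}]$. If $\mathrm{opt}=0$, then (a) holds, and we take $\Lambda^*=g(R^{-d})$. In both cases $\Lambda^*$ is valid.

A test sample is empty with probability above $0.77$ if $\mathrm{err}_f(S_3)\le30$, and below $0.37$ if $\mathrm{err}_f(S_3)>120$. By Hoeffding's inequality, the vote is wrong in either case with probability at most $e^{-H/30}$.

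Let $\mathcal E$ be the event that Step 7 selects a trial with $\Lambda\le\Lambda^*$ and $\mathrm{err}_f(S_3)\le120$. There are $O(pL)$ guesses, so Proposition 9 and a union bound give

$$\Pr[\text{not }\mathcal E]\le3^{-H}+O(pLH)\,e^{-H/30}\le\frac{2^{-2pL}}{100}\le\frac{\epsilon}{100n}\Big(\frac{t_0}R\Big)^p.\tag{8}$$

Here we used that $c''$ is large and that $1/\epsilon\le n$.

*The last round.* Condition on an outcome of Steps 1–6 in $\mathcal E$. The clocks of Step 7 are independent of this outcome. We have $\mathbb E|T|\le120K$, so a Chernoff bound gives $\Pr[|T|>240K]\le e^{-40K}$. Lemma 5, which does not require a valid guess, gives

$$\mathbb E\,[\,p\,\Xi_f(S_3\cup T)\,]\le\epsilon/200.\tag{9}$$

With overall probability at least $0.9$, therefore, $\mathcal E$ holds, the output is $S=S_3\cup T$, and $p\,\Xi_f(S)\le\epsilon/2$. In that case Lemma 6 yields

$$\mathrm{err}_{g,\lceil(1+\epsilon)z\rceil}(S)\le\mathrm{opt}+\epsilon\Lambda^*/2.$$

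If $\mathrm{opt}>0$, the right side is at most $(1+\epsilon)\mathrm{OPT}$. If $\mathrm{opt}=0$, it is less than $g(R^{-d})$. But under (a), a nonzero $d(x_i,S)^2$ is a ratio of positive integer Gram determinants whose denominator is at most $R^{2d}$. Every nonzero term of the error is thus at least $g(R^{-d})$, so the error is zero.

*Expectation for $z=0$.* The rank assumption and the choice of $V$ give $\mathrm{opt}=\mathrm{OPT}\ge g(t_0)$. On $\mathcal E$ we use (9) and the first part of Lemma 6, and note that an oversized $T$ leaves error at most $120\Lambda$. Outside $\mathcal E$ the error is at most $n\,g(R)\le n(R/t_0)^p\,\mathrm{OPT}$. With (8), this gives

$$\mathbb E\,\mathrm{err}_g(S)\le\mathrm{OPT}+2\,\mathrm{OPT}\Big(\frac\epsilon{200}+120e^{-40K}\Big)+\frac{\epsilon}{100}\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}.$$

*Memory.* There are $O(p^2L^2)$ trials, and each accepts $O(rL)$ items. By the abort rule, the points that a trial offers for storage satisfy

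$$\sum_if(u_i)\le(8\sqrt L)^p\sum_if(\rho_i/4)\le c\,8^pL^{p/2+1}.$$

The caps of $x_i$, summed over all deferred samples, total at most $(r+2pr+H+K)f(u_i)$. Nothing is deleted from the deferred samples during the pass, so their final size is their peak size. Multiplying these bounds gives the stated memory.

*Time.* A trial maintains orthonormal bases of $\operatorname{span}B$ and of the range of $C$, and keeps $(I+C)^{-1}$ in the latter basis. Each evaluation of $|x_i|_C$ and each acceptance then costs $O(drL)$ operations. This gives the bound for the pass. Step 4 maximizes a concave function over a simplex, with vectors of norm at most $R/t_0$, so the ellipsoid method takes polynomial time. Pruning takes polynomial time by Proposition 1. ∎

The usual hard instance for squared error [13, 17] shows that the leading term in the size is necessary.

**Proposition 11.** *Let $g(t)=t^p$ with $p\ge1$, and let $z=0$. For every positive integer $s<pk/(3\epsilon)$, there is an integer instance on which every subset of at most $s$ points has error above $(1+\epsilon)\mathrm{OPT}$.*

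*Proof.* Take the points $Me_b+e_{b,i}$ for $b\in[k]$ and $i\in[m]$, where the $e$'s are distinct coordinate vectors. Then $\mathrm{OPT}\le km$. If $s_b$ points of block $b$ are selected, each other point of that block has squared distance $1+1/(s_b+M^{-2})$ from the selected span. The function $(1+1/x)^{p/2}$ is convex and decreasing, so the error is at least

$$(m-s)\,k\,\Big(1+\frac1{s/k+M^{-2}}\Big)^{p/2}.$$

As $m,M\to\infty$, the ratio of this to $km$ tends to $(1+k/s)^{p/2}$. This exceeds $1+\epsilon$, because $(1+\epsilon)^{2/p}\le1+3\epsilon/p$. ∎

## 5 $\ell_p$ subspace approximation with outliers on unrestricted real inputs

For $p\le2$, a random rescaling of the points replaces the guesses and the filter. Neither (a) nor (b) is assumed in this section. We first record a version of the sampler of [6] with the properties we need.

Its proof uses the following consequence of the intrinsic-dimension matrix Bernstein inequality [21, Theorem 7.3.1]. Let $Z_i$ be independent centered symmetric random matrices with $\|Z_i\|\le1/\beta$. Suppose $\sum_i\mathbb EZ_i^2$ has norm at most $1/\beta$ and trace at most $8m/\beta$, where $m\ge2$. If $\beta$ is a sufficiently large constant times $\log m$, then $\|\sum_iZ_i\|\le1/8$ with probability at least $0.999$.

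**Proposition 12.** *Let $m\ge2$ be an integer, let $y_1,\dots,y_n$ be a stream with $C=\sum_iy_iy_i^\top$, and let the $U_i$ be independent and uniform in $(0,1)$. There is a one-pass polynomial-time routine that, with probability at least $0.99$, stores $O(m\log m+\log n)$ vectors and returns a set $S$ of $O(m)$ indices with the following properties. For every $\mu>0$ with $D(C/\mu)\le m$:*

1. *$d(x,S)\le2|x|_{C/\mu}$ for all $x\in\mathbb R^d$;*
2. *$S$ contains every $i$ with $U_i\le y_i^\top(C+\mu I)^{-1}y_i$.*

*Proof.* Run Frequent Directions [16] with $\ell=4m$. It maintains a matrix $Q$ of rank less than $\ell$ and a number $\Delta$, both initially zero. On receiving $y$, it adds $yy^\top$ to $Q$. It then subtracts the $\ell$-th largest eigenvalue (zero if $d<\ell$) from each of the top $\ell$ eigenvalues, and adds that amount to $\Delta$.

Each step increases $G=Q+\Delta I$ by at least $yy^\top$. For every prefix of the stream,

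$$0\preceq Q\preceq C\preceq G,\qquad\mathrm{tr}(C-Q)=\ell\Delta.$$

So the scores $s_i=y_i^\top G^+y_i$ of past points never increase. They sum to $\mathrm{tr}(G^+Q)+\mathrm{tr}(G^+(C-Q))\le2\ell$. Keep $y_i$ for as long as $U_i\le\beta s_i$, where $\beta=\Theta(\log m)$. The scores do not depend on the $U_i$, so a Chernoff bound and a union bound over time give the memory bound.

At the end, give each kept vector the weight $1/\min(1,\beta s_i)$, and let $\tilde C$ be the weighted sum of their outer products. After conjugation by $(G^+)^{1/2}$, the centered summands meet the conditions of the Bernstein inequality above. Together with Markov's inequality, this shows that with probability at least $0.997$,

$$-G/8\preceq\tilde C-C\preceq G/8,\qquad\mathrm{tr}(G^+\tilde C)=O(m),\qquad|\{i:U_i\le s_i\}|=O(m).$$

Apply Proposition 1 with $\eta=1/16$ to the rank-one terms of $\frac12(G^+)^{1/2}\tilde C(G^+)^{1/2}$. We obtain a matrix $C'\succeq C-G/4$ supported on $O(m)$ kept vectors. Return their indices together with $\{i:U_i\le s_i\}$.

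Suppose $D(C/\mu)\le m$. Then at most $2m$ eigenvalues of $C$ exceed $\mu$, and the others sum to at most $2m\mu$. We have both $C-Q\preceq\Delta I$ and $C-Q\preceq C$. Taking the trace in an eigenbasis of $C$ gives $4m\Delta\le2m\Delta+2m\mu$. So $\Delta\le\mu$ and $G\preceq C+\mu I$, which proves the second property. It also gives $C'+\mu I\succeq\frac34(C+\mu I)$, which proves the first. ∎

**Theorem 13.** *Let $g(t)=t^p$ with $0<p\le2$, let $z\ge0$, and let $\mathcal X\subset\mathbb R^d$ be arbitrary. There is a one-pass polynomial-time algorithm that, with probability at least $0.9$, stores $O(\frac k\epsilon\log\frac k\epsilon+\log n)$ vectors and returns $O(k/\epsilon)$ points satisfying (1). The constants do not depend on $p$.*

*Proof.* Put $K=5120k/\epsilon$, $\alpha=\min(1,K/z)$ and $m=\lceil100(k+K)\rceil$.

*The algorithm.* Independently for each point, send it to a first stream with probability $\alpha/2$, send it to a second stream with probability $\alpha/2$, and otherwise drop it. Also give it an independent multiplier $\omega_i\ge1$. This equals 1 with probability $p/2$, and otherwise equals $u^{-2/p}$ for $u$ uniform in $(0,1)$. Run Proposition 12 on the vectors $\sqrt{\omega_i}\,x_i$ of each stream, and let $S$ be the union of the two outputs.

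For $p<2$ and $0\le s\le1$, integration gives $\mathbb E\min(1,su^{-2/p})=(s^{p/2}-\frac p2s)/(1-\frac p2)$. It follows that for all $0<p\le2$ and $s\ge0$,

$$\mathbb E\min(1,\omega_is)=\min(1,s^{p/2}).$$

For the analysis, let $V$ be an optimal $k$-dimensional subspace. Let $\Lambda=\mathrm{OPT}$ if this is positive. Otherwise let $\Lambda>0$ be smaller than every nonzero $d(x_i,S')^p$ with $S'\subseteq\mathcal X$. Define $\mu$ by $\mu^{p/2}=\alpha\Lambda/K$.

*One stream.* Fix one of the two streams. Put $W_i=\omega_i$ if it receives $x_i$, and $W_i=0$ otherwise. Then $C=\sum_iW_ix_ix_i^\top$, and

$$\phi(s):=\mathbb E\min(1,W_is)=\tfrac\alpha2\min(1,s^{p/2}).$$

Apply (3) to the terms with $W_id(x_i,V)^2\le\mu$, and the rank-one bound to the others. This gives

$$\mathbb E\,D(C/\mu)\le k+\sum_i\phi\big(d(x_i,V)^2/\mu\big)\le k+\frac\alpha2\Big(z+\frac{\mathrm{OPT}}{\mu^{p/2}}\Big)\le k+K.$$

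So $D(C/\mu)\le m$ with probability at least $0.99$.

Let $\tau_i=W_ix_i^\top(C+\mu I)^{-1}x_i$ and $T=\{i:U_i\le\tau_i\}$. Let $C_i$ and $T_i$ be what $C$ and $T$ become when $W_i$ is reset to zero, and put $q_i=x_i^\top(C_i+\mu I)^{-1}x_i$. Resetting $W_i$ cannot lower the other scores, so $T\setminus i\subseteq T_i$. Lemma 4 therefore gives $\sum_{i\in T}\gamma(x_i,T_i)\le k$.

The pair $(q_i,T_i)$ is independent of $(W_i,U_i)$. Moreover, $\tau_i=W_iq_i/(1+W_iq_i)\ge\frac12\min(1,W_iq_i)$. Taking expectations, we get

$$\mathbb EZ\le2k,\qquad\text{where }Z=\sum_{i=1}^n\phi(q_i)\,\gamma(x_i,T_i).$$

*Both streams.* With probability at least $0.91$, both routines succeed, both streams have $D(C/\mu)\le m$, and their values of $Z$ sum to at most $80k$. Assume this.

Fix $i$ and put $h_i=d(x_i,S)$. At least one stream has $W_i=0$, and in that stream $C_i=C$ and $T_i=T$. Proposition 12 then gives $h_i^2\le4\mu q_i$ and $T_i\subseteq S$. Hence

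$$\alpha\min\big(1,h_i^p/\mu^{p/2}\big)\,\gamma(x_i,S)\le8\,\phi(q_i)\,\gamma(x_i,T_i).\tag{10}$$

We also have

$$Kf_\Lambda(h_i)=\min\big(\alpha h_i^p/\mu^{p/2},\,K/z\big)\le4\alpha\min\big(1,h_i^p/\mu^{p/2}\big).\tag{11}$$

This is immediate if $\alpha=K/z$. If $\alpha=1$, the other stream contains $x_i$ with weight at least 1. In that stream $|x_i|^2_{C/\mu}\le\mu$, so $h_i^2\le4\mu$, and (11) holds again.

Combining (10) and (11) and summing over $i$ gives $\Xi_{f_\Lambda}(S)\le32\cdot80k/K=\epsilon/2$. Since $g$ has order 2, Lemma 6 bounds the left side of (1) by $\mathrm{OPT}+\epsilon\Lambda$. This proves (1) when $\mathrm{OPT}>0$. When $\mathrm{OPT}=0$, the choice of $\Lambda$ forces the error to be zero. ∎

## 6 Conclusion

For every loss of polynomial growth, with or without outliers, one pass selects $O_p(k/\epsilon)$ points that give a $(1+\epsilon)$ approximation. The memory exceeds the output size by only a polylogarithmic factor. Two questions remain. The first is whether the term $p^2k$ in the size can be removed. The second is whether, for $p>2$, memory nearly linear in $k$ is possible with no dependence on the numerical range of the input.
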